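# The exact number of black-box solves needed to differentiate a PDE-constrained cost functional

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many high-fidelity solves are needed to evaluate a prescribed finite family of derivatives of a quadratic cost functional. The constraint is an affinely parametrized coercive problem of dimension $N$, and one term of its operator is a black box. The answer $\kappa$ is the noncommutative rank of an explicit matrix space.

A reduced basis method with separate state and adjoint spaces returns the derivatives exactly after $\kappa$ solves. Conversely, for large $N$, every randomized algorithm using $\kappa-1$ solves has a worst-case error bounded below independently of $N$. This holds for symmetric problems, even when a small fixed multiple of $N$ matrix-vector products is free. When all $d$ parameters enter the operator independently, the gradient costs exactly $2$ solves, the Hessian costs exactly $d+2$, and Wigner's $2n+1$ rule is optimal at every order.

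## 1 Introduction

The cost of PDE-constrained optimization is usually measured by the number of high-fidelity solves. Manzoni and Pagani [14] use this measure to compare sensitivity-based and adjoint-based reduced basis (RB) methods. With $d$ parameters, the adjoint lowers the cost of the gradient from $d+1$ solves to $2$, and that of the Hessian from $d^2+d+1$ to $d+2$. Their Newton method and their certificate for the optimal parameter both use the Hessian, so both still need $d$ sensitivities. They also observe that sampling the state and adjoint problems separately works better than sampling them together. It is natural to ask whether some other choice of solves removes the remaining sensitivities, and what the best choice is in general.

Many upper bounds are known. The count $d+2$ goes back at least to Haftka [7], and it is the best of the four direct and adjoint combinations compared in [18]. At higher order one has Wigner's $2n+1$ rule [21] and its version for Lagrange multipliers [9]. Other elimination rules can be cheaper for particular sets of derivatives [13]. The same mechanism underlies adjoint error correction [2, 19] and two-sided interpolatory model reduction [1]. These works construct and compare schemes. We know of no result showing that their counts are minimal among all algorithms.

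Query lower bounds have been proved for matrix-vector products [3, 4, 8, 20]. They do not apply once a linear solve is itself a query. Minimizing the number of arithmetic operations needed for a Jacobian or a Hessian is NP-hard [16, 17].

In this paper we settle the question for the number of solves, in a black-box model:

1. we give a formula for the minimal number $\kappa$ of solves, for every affine decomposition and every finite family of linear combinations of derivatives;
2. we show that an RB method with separate state and adjoint spaces attains $\kappa$, and that for rational input its solves can be scheduled in polynomial time;
3. we prove that, in large dimension, no randomized algorithm saves even one solve in the worst case, at a small tolerance independent of the dimension;
4. we deduce that the classical counts are optimal for parameters entering the operator independently, and that certifying a local minimizer can require $d+2$ solves.

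The lower bound concerns algorithms that see one term of the operator only through solves and products. It does not cover algorithms that read its entries or exploit a known sparsity pattern.

Sect. 2 defines the model and states the main theorem. Sect. 3 studies the algebraic problem behind $\kappa$. The optimal RB method is built in Sect. 4, and the lower bound is proved in Sect. 5. Applications follow in Sect. 6.

## 2 Problem setting

We work with the algebraic form of the high-fidelity problem of [14]. Let $\mathcal P\subset\mathbb R^d$ be compact. The state $u$, the adjoint $p$ and the cost $J$ are defined by

$$A(\mu)u=f(\mu),\qquad A(\mu)^Tp=S(\mu)u+l(\mu),\qquad J(\mu)=\tfrac12u^TS(\mu)u+l(\mu)^Tu, \tag{1}$$

where $u,p\in\mathbb R^N$ and

$$A=\sum_q\Theta^a_qA_q,\quad f=\sum_q\Theta^f_qf_q,\quad S=\sum_q\Theta^s_qS_q,\quad l=\sum_q\Theta^l_ql_q .$$

The sums are finite, and the functions $\Theta$ are fixed and smooth near $\mathcal P$. The $S_q$ are symmetric, and $v^TA(\mu)v>0$ for $v\ne0$ and $\mu\in\mathcal P$.

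We assume $\Theta_1^a\equiv1$. This is only a normalization: coercivity provides a positive linear combination of the $\Theta^a_q$, which can be taken as the first coefficient and divided out.

A problem is *normalized* if:

- all $A_q$ are symmetric, $A_1\succ0$, and $\frac12A_1\preceq A(\mu)\preceq\frac32A_1$ on $\mathcal P$;
- the forms $A_q,S_q,f_q,l_q$ have norm at most one with respect to $\|v\|_X=(v^TA_1v)^{1/2}$.

**Requests.** Fix a finite set $\Xi\subset\mathcal P$ and an order $k$. Identify two smooth functions if their derivatives up to order $k$ agree on $\Xi$. The classes form a finite-dimensional commutative algebra $R$. A *request* is a list of linear functionals $w_1,\dots,w_m$ on $R$, and $W$ denotes their span. The task is to compute $w_1(J),\dots,w_m(J)$. Examples are gradients, Hessians, selected entries, Hessian-vector products and traces.

**Algorithms.** An algorithm knows the request and all the data except $A_1$. It can make two kinds of queries:

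- a *solve* returns $A(\mu)^{-1}b$ or $A(\mu)^{-T}b$, for any chosen $\mu\in\mathcal P$ and $b\in\mathbb R^N$;
- a *product* returns $A_1v$ or $A_1^Tv$, for any chosen $v\in\mathbb R^N$.

On normalized problems, the Riesz map $b\mapsto A_1^{-1}b$ is also allowed and counts as a solve. The queries and the output are arbitrary measurable functions of the earlier answers and of a random seed. Query budgets hold on every run.

**The number $\kappa$.** Let $R^a\subset R$ be the subalgebra generated by the $\Theta^a_q$, and set

$$R^u=\sum_q\Theta^f_qR^a,\qquad R^p=\sum_q\Theta^l_qR^a+\sum_q\Theta^s_qR^u .$$

A pair of subspaces $K\subset R^u$, $L\subset R^p$ is *orthogonal* if $w(xy)=0$ for all $w\in W$, $x\in K$ and $y\in L$. Its *cost* is $\dim R^u/K+\dim R^p/L$. Define

$$\kappa=\kappa(W)=\min\{\dim R^u/K+\dim R^p/L:\ (K,L)\text{ orthogonal}\}. \tag{2}$$

By [5], this is the noncommutative rank of the space of bilinear forms $(x,y)\mapsto w(xy)$, $w\in W$.

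**Theorem 2.1.** *Fix $\mathcal P$, the functions $\Theta$ and a request.*

*(i) For every problem (1), Algorithm 1 below computes $w_1(J),\dots,w_m(J)$ exactly, with $\kappa$ solves and no products. Its schedule of solves depends only on the $\Theta$ and on $W$. If the $\Theta$ and the $w_i$ are given by rational coordinates in the Taylor basis of $R$ and its dual, then $\kappa$ and the schedule are computable in time polynomial in $\dim R$ and the input length.*

*(ii) Let $\kappa\ge1$ and $\eta>0$. There are $\varepsilon,\gamma>0$ and $N_0$ such that the following holds for all $N\ge N_0$. For every algorithm using at most $\kappa-1$ solves and $\gamma N$ products, there is a normalized problem on which its outputs $\hat w_i$ satisfy*

$$\mathbb P\Big(\max_i|\hat w_i-w_i(J)|\le\varepsilon\Big)\le\eta .$$

The allowance $\gamma N$ has the largest possible order, since $N$ products reveal $A_1$.

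## 3 Optimal pairs

An element of $R^a$ that vanishes nowhere on $\Xi$ is invertible in $R$. Its inverse lies in $R^a$, because multiplication by it is injective on the finite-dimensional space $R^a$. By Cramer's rule, the entries of $A^{-1}$ therefore lie in $R^a$. It follows that the entries of $u$ lie in $R^u$ and those of $p$ lie in $R^p$.

We plan to compute $u$ modulo a subspace $K^u$ and $p$ modulo a subspace $K^p$. The equations (1) pass to these quotients if

$$R^aK^u\subset K^u,\qquad R^aK^p\subset K^p,\qquad \Theta^s_qK^u\subset K^p\quad\text{for all }q. \tag{3}$$

Definition (2) imposes no such conditions. We now show that they can be met at no extra cost. Call an orthogonal pair *optimal* if its cost is $\kappa$. The first step is a standard submodularity argument.

**Lemma 3.1.** *If $(K,L)$ and $(K',L')$ are optimal, so is $(K\cap K',L+L')$.*

*Proof.* This pair and $(K+K',L\cap L')$ are both orthogonal. Their costs add up to $2\kappa$, and each is at least $\kappa$. ∎

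**Proposition 3.2.** *Some optimal pair $(K^u,K^p)$ satisfies (3). For rational input, one can be found in polynomial time.*

*Proof.* Let $(K,L)$ be optimal. If $b\in R^a$ is invertible, then $(b^{-1}K,bL)$ is optimal too. The invertible elements form a nonempty open set, so they contain a basis of $R^a$. Applying Lemma 3.1 over this basis shows that

$$K_1=\{x\in R^u:R^ax\subset K\},\qquad L_1=\operatorname{span}R^aL$$

is an optimal pair. Both spaces are invariant under $R^a$.

For $\theta=\Theta^s_q$, put $K'=\{x\in K_1:\theta x\in L_1\}$ and $L'=L_1+\theta K_1$. If $x\in K'$ and $x'\in K_1$, then

$$w(x\cdot\theta x')=w(x'\cdot\theta x)=0\qquad\text{for all }w\in W.$$

So $(K',L')$ is orthogonal. Multiplication by $\theta$ induces an isomorphism $K_1/K'\to L'/L_1$, so $(K',L')$ is optimal. Applying Lemma 3.1 over $q$ gives the optimal pair

$$K^u=\{x\in K_1:\Theta^s_qx\in L_1\text{ for all }q\},\qquad K^p=L_1+\sum_q\Theta^s_qK_1,$$

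which satisfies (3).

For the last claim, view $W$ as a space $\mathcal B$ of linear maps $R^u\to(R^p)^*$. The largest space orthogonal to a given $K$ has codimension $\dim\mathcal B(K)$. So (2) amounts to maximizing $\dim K-\dim\mathcal B(K)$.

By [10, Theorem 1.5], a maximizer for a space of rational square matrices can be computed in deterministic polynomial time. That algorithm also returns a rank certificate of optimality, which remains valid over $\mathbb R$. Rectangular matrices are padded with zeros. Bases of $R^a,R^u,R^p$ can be selected successively among products of at most $\dim R+2$ of the functions $\Theta$. The two corrections above are then linear algebra of polynomial size. ∎

## 4 An optimal reduced basis method

Fix a pair as in Proposition 3.2.

### 4.1 RB space construction

Let $M$ be $R^u/K^u$ or $R^p/K^p$. For $\xi\in\Xi$, let $\mathfrak m_\xi=\{a\in R^a:a(\xi)=0\}$. We have $\prod_\xi\mathfrak m_\xi^{k+1}=0$. Multiplying $M$ by these factors one at a time gives a decreasing chain of invariant subspaces ending in $0$. On each successive quotient, every $a\in R^a$ acts as the scalar $a(\xi)$, for the corresponding point $\xi$.

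A basis $e_1,\dots,e_{\dim M}$ adapted to this chain therefore satisfies

$$\Theta^a_qe_j=\Theta^a_q(\xi_j)e_j+\sum_{i>j}c^q_{ij}e_i,\qquad \xi_j\in\Xi, \tag{4}$$

with $c^1_{ij}=0$. For rational input it is found in polynomial time, again by selecting bases among products of generators. We write $[\,\cdot\,]_i$ for the $i$th coordinate in this basis, applied entrywise. Primes mark the objects belonging to $R^p/K^p$.

Choose representatives of the basis elements, and write

$$u\equiv\tilde u=\sum_ie_i\zeta^u_i \pmod{K^u},\qquad p\equiv\tilde p=\sum_ie_i'\zeta^p_i\pmod{K^p},$$

with $\zeta_i^u,\zeta_i^p\in\mathbb R^N$. By (3), $Su\equiv S\tilde u$ modulo $K^p$. Taking coordinates in (1) and using (4), we obtain

$$A(\xi_i)\zeta_i^u=[f]_i-\sum_{j<i}\sum_{q\ge2}c^q_{ij}A_q\zeta^u_j, \tag{5}$$

$$A(\xi_i')^T\zeta_i^p=[S\tilde u+l]_i'-\sum_{j<i}\sum_{q\ge2}c'^q_{ij}A_q^T\zeta^p_j. \tag{6}$$

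Each snapshot costs one solve, and there are $\kappa$ snapshots in all. Set $X_n^u=\operatorname{span}\{\zeta^u_i\}$ and $X^p_n=\operatorname{span}\{\zeta^p_i\}$.

### 4.2 RB approximation

As in [14], define $u_n(\mu)\in X^u_n$ and $p_n(\mu)\in X^p_n$ by the Galerkin conditions

$$Au_n-f\perp X^u_n,\qquad A^Tp_n-Su_n-l\perp X_n^p. \tag{7}$$

We use the reduced cost with the adjoint correction of [2, 12, 19]:

$$J_n=\tfrac12u_n^TSu_n+l^Tu_n+p_n^T(f-Au_n). \tag{8}$$

**Algorithm 1** (optimal state/adjoint sampling)

1. Compute $(K^u,K^p)$ and the bases (4).
2. Solve (5) and then (6), in increasing order of $i$.
3. Assemble (7)–(8), and return $w_1(J_n),\dots,w_m(J_n)$.

*Proof of Theorem 2.1(i).* The vectors $A_1\zeta^u_i$ and $A_1^T\zeta_i^p$ can be read off from (5)–(6), so assembly needs no products.

Let the columns of $Z$ be a basis of $X^u_n$, and put $\Pi=Z(Z^TAZ)^{-1}Z^T$. Define $\Pi'$ in the same way from $X_n^p$ and $A^T$. By coercivity and Cramer's rule, both matrices have entries in $R^a$. Since $\Pi A\tilde u=\tilde u$ and $\Pi'A^T\tilde p=\tilde p$, we have

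$$u-u_n=(I-\Pi A)(u-\tilde u),\qquad p-p_n=(I-\Pi'A^T)(p-\tilde p)+\Pi'S(u-u_n).$$

By (3), these errors have entries in $K^u$ and $K^p$ respectively. Expanding the cost about $u$ gives

$$J-J_n=(p-p_n)^TA(u-u_n)-\tfrac12(u-u_n)^TS(u-u_n).$$

By (3) again, this is a sum of products $xy$ with $x\in K^u$ and $y\in K^p$. Every $w\in W$ annihilates it. ∎

## 5 A lower bound for all algorithms

We first build a small problem whose requested outputs are sensitive to perturbations in every subspace of codimension less than $\kappa$. We then hide its operator as a Schur complement of a large random matrix. Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm.

### 5.1 A model problem

Let $r=\dim R^u+\dim R^p$. Fix $0<\tau\le r^{-1/2}$ such that $\tau\sum_{q\ge2}|\Theta^a_q|\le\frac12$ on $\mathcal P$.

**Lemma 5.1.** *There are diagonal $r\times r$ matrices $\hat A_q$ $(q\ge2)$ and $\hat S_q$, and vectors $\hat f_q,\hat l_q$, all with entries in $[0,\tau]$, with the following property. For $\hat A_1=2I$, the state and adjoint of (1) make*

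$$z\mapsto(z^T\hat u,\ z^T\hat p)$$

*an isomorphism from $\mathbb R^r$ onto $R^u\times R^p$.*

*Proof.* Consider scalar problems with data $a_q,f_q,s_q,l_q\in(0,\tau)$. Put $a=2+\sum_{q\geq2} a_q\Theta_q^a$. Their states and adjoints are

$$x=a^{-1}\sum_q f_q\Theta^f_q,\qquad y=a^{-1}\Big(x\sum_q s_q\Theta^s_q+\sum_q l_q\Theta^l_q\Big).$$

The pair $(x,y)$ depends analytically on the data. A linear functional that annihilates all these pairs therefore annihilates their Taylor coefficients at zero data. Up to nonzero factors, those coefficients are

$$(\theta\,\Theta^f_q,0),\qquad(0,\theta\,\Theta^l_q),\qquad(0,\theta\,\Theta^s_{q'}\Theta^f_q),$$

where $\theta$ runs over the monomials in the $\Theta^a_q$. They span $R^u\times R^p$. Hence the pairs $(x,y)$ of some $r$ scalar problems form a basis. Take the direct sum of these problems. ∎

Put $B(\mu)=I+\sum_{q\ge2}\Theta^a_q(\mu)\hat A_q$, so that $\frac12I\preceq B(\mu)\preceq\frac32I$. For an $r\times r$ matrix $C\succ0$, let $J_C$ be the cost of the model problem with operator $C^{-1}+B(\mu)$. The choice $C=I$ gives the problem of Lemma 5.1.

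Set $F_i(C)=w_i(J_C)$. A variation $\dot A$ of the operator changes the cost by $-p^T\dot Au$. Therefore

$$F_i'(I)[zz^T]=w_i\big((z^T\hat u)(z^T\hat p)\big). \tag{9}$$

**Lemma 5.2.** *There are $c>0$ and $0<\delta\le\frac14$ with the following property. Every subspace $Z\subset\mathbb R^r$ of codimension less than $\kappa$ contains a unit vector $z$ such that, for some $i$,*

$$|F_i'(C)[yy^T]|\ge c\qquad\text{whenever }\|C-I\|\le\delta\text{ and }|y-z|\le2\delta .$$

*Proof.* Suppose that (9) vanishes on $Z$ for every $i$. Use Lemma 5.1 to identify $Z$ with a subspace of $R^u\times R^p$. Let $K$ be its projection to $R^u$, and let $L=\{y:(0,y)\in Z\}$. For $(x,y)\in Z$ and $y'\in L$,

$$w_i(xy')=w_i(x(y+y'))-w_i(xy)=0.$$

So $(K,L)$ is orthogonal. Since $\dim Z=\dim K+\dim L$, its cost is $\operatorname{codim}Z<\kappa$. This contradicts (2).

Thus the maximum of $|F'_i(I)[zz^T]|$ over $i$ and unit $z\in Z$ is positive. It is a continuous function on the compact Grassmannian of subspaces of codimension $\kappa-1$, so it is at least some $2c>0$. Subspaces of smaller codimension contain one of these. Uniform continuity gives $\delta$. ∎

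### 5.2 A random high-fidelity problem

Let $\mathcal W_j(a,t)$ be the Wishart law on positive definite $j\times j$ matrices with density proportional to $(\det Y)^ae^{-t\operatorname{tr}Y}$. It is orthogonally invariant. We use three standard facts [15, Sect. 3.2].

- A diagonal entry has the Gamma law with shape $a+(j+1)/2$ and rate $t$.
- For a leading block of size $j'$, the Schur complement $Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}$ has law $\mathcal W_{j'}(a,t)$ and is independent of $(Y_{12},Y_{22})$. For $j'=1$ this is the Gamma law with shape $a+1$ and rate $t$.
- For fixed $j$, $\mathcal W_j(t,t)$ concentrates at $I$ as $t\to\infty$.

Let $t\ge2$, $\gamma\le\frac14$ and $N\ge N_0=\max(r,4\kappa)$. Let $E:\mathbb R^N\to\mathbb R^r$ select the first $r$ coordinates. Draw $\Omega\sim\mathcal W_N(t,t)$, and set

$$A_1=\Omega+E^TE,\quad A_q=E^T\hat A_qE\ \ (q\ge2),\quad S_q=E^T\hat S_qE,\quad f_q=E^T\hat f_q,\quad l_q=E^T\hat l_q .$$

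Since $\|v\|_X\ge|Ev|$, every such problem is normalized. We have $A(\mu)=\Omega+E^TB(\mu)E$. Put

$$C=E\Omega^{-1}E^T.$$

The state equation gives $(C^{-1}+B(\mu))Eu=\hat f(\mu)$, so $w_i(J)=F_i(C)$. Moreover $C^{-1}\sim\mathcal W_r(t,t)$. Hence the event

$$\mathcal G=\{\|C-I\|\le\delta\}$$

has a probability that is independent of $N$ and tends to one as $t\to\infty$.

### 5.3 The conditional law after products and solves

Fix an algorithm with the budgets of Theorem 2.1(ii). Its *transcript* $T$ consists of the seed and of the queries and answers so far, and stays constant once the algorithm stops.

A product reveals $\Omega v$. A solve returns $x=(\Omega+E^TBE)^{-1}b$ for a known $B$ with $0\preceq B\preceq\frac32I$, and so it reveals $\Omega x$. Let $V$ be the span of these vectors $v$ and $x$. We discard queries that do not enlarge $V$, since their answers are already known. The budgets give $\dim V\le N/2$.

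In the splitting $V\oplus V^\perp$, the blocks $\Omega_{11}$ and $\Omega_{12}$ are known. The remaining unknown is

$$Y=\Omega_{22}-\Omega_{21}\Omega_{11}^{-1}\Omega_{12}.$$

Braverman, Hazan, Simchowitz and Woodworth [3] used the fact that $Y$ remains Wishart under adaptive products. The next lemma extends this to solves.

**Lemma 5.3.** *Suppose that $T$ contains $s$ solves, with matrices $B_1,\dots,B_s$. Given $T$, the law of $Y$ has density proportional to*

$$\psi=\prod_{j=1}^s\det(I+CB_j)$$

*with respect to $\mathcal W_{N-\dim V}(t+s,t)$.*

*Proof.* We show by induction that, on the affine space of symmetric matrices consistent with $T$, the conditional density of $\Omega$ is proportional to

$$\mathbf 1_{\Omega\succ0}\,(\det\Omega)^te^{-t\operatorname{tr}\Omega}\prod_{j\le s}\det(\Omega+E^TB_jE). \tag{10}$$

A product conditions on a linear function of $\Omega$ chosen from the past. This simply restricts (10) to a smaller affine space.

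For a solve, let $H$ be the Schur complement of $\Omega+E^TBE$ on $V^\perp$. It differs from $\Omega_{22}$ by a known matrix. By block elimination, the answer is equivalent to its component $x_2=H^{-1}g$ in $V^\perp$, where $g\ne0$ is known.

The differential of $H\mapsto H^{-1}g$ is $\dot H\mapsto-H^{-1}\dot Hx_2$. Its normal Jacobian is $\chi(x_2)/\det H$, where $\chi(x_2)>0$ is the normal Jacobian of the surjective linear map $\dot H\mapsto\dot Hx_2$. By the coarea formula, conditioning on $x_2$ restricts the density to $\{Hx_2=g\}$ and multiplies it by $\det H$, up to a constant. Since $\det H$ is a known multiple of $\det(\Omega+E^TBE)$, this proves (10).

Finally, $\det(\Omega+E^TBE)=\det\Omega\,\det(I+CB)$. Also $\det\Omega=\det\Omega_{11}\det Y$, and $\operatorname{tr}\Omega-\operatorname{tr}Y$ is known. Substituting these into (10) gives the claim. ∎

Write $\mathbb E_0$ for expectation under $Y\sim\mathcal W_{N-\dim V}(t+s,t)$, with $T$ fixed. We have $\psi\ge1$ everywhere, and $\psi\le M_0=4^{r\kappa}$ on $\mathcal G$. Thus, for every measurable $\varphi\ge0$,

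$$\mathbb E[\varphi\mathbf 1_{\mathcal G}\mid T]\le M_0\,\mathbb E_0[\varphi\mathbf 1_{\mathcal G}]. \tag{11}$$

### 5.4 The contribution of products

Block inversion gives

$$C=G+D^TY^{-1}D,\qquad G=E\begin{pmatrix}\Omega_{11}^{-1}&0\\0&0\end{pmatrix}E^T,\qquad D=\begin{pmatrix}-\Omega_{21}\Omega_{11}^{-1}&I\end{pmatrix}E^T. \tag{12}$$

The matrices $G\succeq0$ and $D$ are determined by $T$. When $V$ is enlarged by a unit vector $v\in V^\perp$, one further elimination step increases $G$ by

$$D^Tvv^TD/(v^TYv). \tag{13}$$

At the end of the run, write $G=G^{\rm sol}+G^{\rm pr}$, collecting the increments due to solves and to products. Then $\operatorname{rank}G^{\rm sol}\le\kappa-1$.

**Lemma 5.4.** *We have $\mathbb P\big(\mathcal G\cap\{\|G^{\rm pr}\|>\delta\}\big)\le8M_0(t+\kappa+1)\gamma/\delta$.*

*Proof.* Condition on the transcript just before a product, so that $v$ and $D$ are fixed. We may assume $D\ne0$. Let $e$ be a leading left singular vector of $D$, and put $\omega=1/(e^TY^{-1}e)$.

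On $\mathcal G$, (12) gives $\|D\|^2/\omega\le\|C\|\le2$. There the trace of (13) is at most $2\omega/(v^TYv)$.

Under $\mathbb E_0$, both $\omega$ and $v^TYv$ are Gamma variables of rate $t$. The first has shape $t+s+1\le t+\kappa$, and the second has shape at least $2+N/4$. The Cauchy–Schwarz inequality gives

$$\mathbb E_0\frac{\omega}{v^TYv}\le\big(\mathbb E_0\omega^2\big)^{1/2}\big(\mathbb E_0(v^TYv)^{-2}\big)^{1/2}\le\frac{t+\kappa+1}{t}\cdot\frac{4t}N .$$

Using (11) and summing over at most $\gamma N$ products, we get

$$\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}G^{\rm pr}]\le8M_0(t+\kappa+1)\gamma.$$

Markov's inequality concludes the proof. ∎

### 5.5 The remaining uncertainty

**Lemma 5.5.** *Consider a final transcript with $\|G^{\rm pr}\|\le\delta$ that is consistent with some matrix in $\mathcal G$. Then there are an index $i$ and a decomposition $C=C_0+\sigma yy^T$ with the following properties.*

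1. *Under $\mathbb E_0$, $\sigma$ is independent of $(C_0,y)$ and ranges over $(0,\infty)$. The density of $\log\sigma$ is at most $\sqrt{t+\kappa}$.*
2. *For fixed $(C_0,y)$, on the interval of $\sigma$ where $\|C-I\|\le\delta$,*

$$\tfrac12\le\sigma\le\tfrac32,\qquad|y|\le3,\qquad\Big|\frac{d}{d\sigma}F_i(C)\Big|\ge\frac c3 .$$

*Proof.* Apply Lemma 5.2 to $Z=\ker G^{\rm sol}$, obtaining $z$ and $i$. We have $Dz\ne0$, since otherwise $z^TCz\le\delta$, which excludes $\mathcal G$.

Use an orthonormal basis of $V^\perp$ beginning with $e=Dz/|Dz|$. Block inversion gives

$$Y^{-1}=Y'+\omega^{-1}hh^T,\qquad Y'e=0,\qquad h^Te=1.$$

Here $\omega$ is the scalar Schur complement. It is independent of $(Y',h)$ and has the Gamma law with shape $a=t+s+1$. Set

$$C_0=G+D^TY'D,\qquad \sigma=|Dz|^2/\omega,\qquad y=D^Th/|Dz|.$$

The density of $\log\omega$ is at most $a^ae^{-a}/\Gamma(a)\le\sqrt a$. This proves the first assertion.

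Next, $y^Tz=1$ and $Cz=G^{\rm pr}z+\sigma y$. If $\|C-I\|\le\delta$, it follows that $|\sigma y-z|\le2\delta$. Taking the inner product with $z$ gives $|\sigma-1|\le2\delta\le\frac12$, and then $|y|\le3$. Finally, by Lemma 5.2,

$$\Big|\frac{d}{d\sigma}F_i(C)\Big|=\sigma^{-2}\big|F_i'(C)[(\sigma y)(\sigma y)^T]\big|\ge\frac{4c}9 .\qquad∎$$

*Proof of Theorem 2.1(ii).* Fix a transcript as in Lemma 5.5, which fixes the output $\hat w_i$. Fix also $(C_0,y)$. The values of $\sigma$ for which $\mathcal G$ holds and $|F_i(C)-\hat w_i|\le\varepsilon$ form an interval in $[\frac12,\frac32]$ of length at most $6\varepsilon/c$. Its image under the logarithm has length at most $12\varepsilon/c$.

Combining this with (11) and Lemma 5.4, we obtain

$$\mathbb P(\text{success})\le\mathbb P(\mathcal G^c)+\frac{8M_0(t+\kappa+1)\gamma}{\delta}+\frac{12M_0\sqrt{t+\kappa}\,\varepsilon}{c}.$$

Choose first $t$, and then $\gamma$ and $\varepsilon$, so that each term is at most $\eta/3$. None of these choices depends on $N$ or on the algorithm. The bound is an average over normalized problems, so it holds for at least one of them. ∎

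## 6 Applications

In this section $\mathcal P$ is the closed unit ball, $\Xi=\{0\}$, and

$$A(\mu)=A_1+\sum_{j=1}^d\mu_jA_{j+1},\qquad f,\ S,\ l\text{ independent of }\mu. \tag{14}$$

Then $R^a=R^u=R^p=R$ is the algebra of polynomials truncated at degree $k$.

### 6.1 Gradients, Hessians and higher derivatives

**Proposition 6.1.** *For the parametrization (14), the following hold.*

1. *Requesting all derivatives of order at most $k$ costs*
$$\kappa_k=\binom{d+\lfloor k/2\rfloor}{d}+\binom{d+\lceil k/2\rceil-1}{d}.$$
*In particular $\kappa_1=2$, $\kappa_2=d+2$ and $\kappa_3=2d+2$.*
2. *For the request $\{\partial^\alpha J(0):\alpha\in\Lambda\}$, $\kappa$ is the size of a maximum matching in the bipartite graph that joins the multi-indices $\beta,\beta'$ whenever $\beta+\beta'\in\Lambda$.*
3. *For a single functional $w$, $\kappa$ is the rank of the form $w(xy)$. In particular, the trace of the Hessian alone costs $d+2$.*

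*Proof.* 1. Let $a$ and $b$ be the least orders of vanishing in $K$ and $L$, with the value $k+1$ for the zero space. The pair is orthogonal exactly when $a+b\ge k+1$. For given $a,b$, the least cost is $\binom{d+a-1}d+\binom{d+b-1}d$. Each term is increasing and convex, so the most balanced choice with $a+b=k+1$ is optimal.

2. By Lemma 3.1, there is a unique optimal pair with smallest $K$. The rescalings $\mu_j\mapsto t_j\mu_j$, $t_j>0$, preserve $W$, so they preserve this pair. Hence $K$ and $L$ are spanned by monomials. Such a pair is orthogonal exactly when the omitted monomials form a vertex cover of the graph. König's theorem gives the claim.

3. An orthogonal pair has cost at least the rank of the form. Equality holds when $K$ is the kernel of the form and $L=R$. For the Laplacian, the blocks of degrees $(0,2)$, $(1,1)$ and $(2,0)$ have ranks $1$, $d$ and $1$. ∎

Part 1 shows that the counts of [14], and the $2n+1$ and $2n+2$ rules of [9], are optimal. Part 2 gives the optimal elimination rule for an arbitrary set of partial derivatives.

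The theorem also limits how well the cost itself can be approximated.

**Corollary 6.2.** *Consider normalized problems of the form (14) and a budget of $n$ solves, where $\kappa_k\le n<\kappa_{k+1}$. Algorithm 1 gives*

$$\sup_{|\mu|\le\rho}|J-J_n|\le C_1\rho^{k+1}\qquad(0<\rho\le1),$$

*with $C_1$ depending only on $d$ and $k$. Conversely, for each $\eta>0$ there are $c_1,\rho_1,\gamma>0$ and $N_0$ with the following property. If $\rho\le\rho_1$ and $N\geq N_0$, no algorithm with $n$ solves and $\gamma N$ products attains uniform error $c_1\rho^{k+1}$ on this ball with probability greater than $\eta$ on every such problem.*

*Proof.* On normalized problems, the derivatives of $J$ and $J_n$ of any fixed order are bounded independently of $N$. Apply Algorithm 1 to the request of order $k$. Taylor's formula gives the upper bound.

For the converse, interpolate the approximation by a polynomial of degree $k+1$ on a fixed unisolvent set scaled by $\rho$. This recovers all derivatives of $J$ at $0$ up to order $k+1$, with error $O(c_1+\rho)$. For small $c_1$ and $\rho_1$, Theorem 2.1(ii) applies. ∎

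### 6.2 Certification of a local minimizer

The certificate in [14, Theorem 5.4] evaluates the high-fidelity Hessian. In the worst case, its cost cannot be avoided.

Add a known polynomial $\pi(\mu)$ to the cost, and fix $\rho>0$. Call a test *sound* if it accepts with probability zero every normalized problem for which $J+\pi$ has no local minimizer in $\{|\mu|<\rho\}$.

**Corollary 6.3.** *For (14), there are a quadratic $\pi$, a radius $\rho$, and a sound deterministic test $\mathcal T$ using $d+2$ solves, with the following property. For each $\eta>0$ there is $\gamma>0$ such that, for all large $N$, every sound test using at most $d+1$ solves and $\gamma N$ products has acceptance probability at most $\eta$ on some normalized problem accepted by $\mathcal T$.*

*Proof.* Use Sect. 5 with $t=2$ and the single output $F(C)=\Delta J_C(0)$, for which $\kappa=d+2$. Put $\lambda=c\delta/(216d)$. Choose $\pi$ so that $J_I+\pi$ has zero gradient and Hessian $2\lambda I$ at $0$. Choose $\rho\le1$ so that, on every normalized problem, the Hessian differs from its value at $0$ by at most $\lambda/2$ for $|\mu|\le\rho$.

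Let $\mathcal T$ accept when

$$\nabla^2(J+\pi)(0)\succeq\lambda I,\qquad|\nabla(J+\pi)(0)|\le\lambda\rho/8.$$

In that case $J+\pi$ is larger on the sphere of radius $\rho$ than at $0$, so $\mathcal T$ is sound.

Choose $0<\delta'\le\delta/2$ so that, on $\mathcal G'=\{\|C-I\|\le\delta'\}$, the test $\mathcal T$ accepts and $\Delta(J+\pi)(0)\le3d\lambda$. The probability of $\mathcal G'$ is positive and independent of $N$.

Now run a sound test with the smaller budget. Suppose that $\mathcal G'$ holds and $\|G^{\rm pr}\|\le\delta$. In Lemma 5.5, move $\sigma$ by $\delta/18$ in the direction that decreases $F$. The matrix $C$ stays within $\delta$ of $I$, and $F$ decreases by at least $c\delta/54=4d\lambda$.

Thus the open condition $\Delta(J+\pi)(0)<-d\lambda/2$ is consistent with the transcript. By Lemma 5.3 it has positive conditional probability. It makes the Laplacian negative throughout the ball, which excludes local minimizers. So a sound test almost surely does not accept on such transcripts.

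Lemma 5.4 now gives $\mathbb P(\text{accept}\mid\mathcal G')=O(\gamma)$, uniformly in $N$. Choose $\gamma$ small and average. ∎

### 6.3 Nonlinear state equations

**Proposition 6.4.** *Let the state be defined near $0$ by a smooth equation $\Phi(u,\mu)=0$, with $A^0=\partial_u\Phi(u(0),0)$ invertible. Let $J(\mu)=\tilde J(u(\mu),\mu)$ with $\tilde J$ smooth. Let $W\ne0$ be a request at $0$, and let $\kappa$ be its cost for (14). If derivatives of $\Phi$ and $\tilde J$ can be evaluated, the request is computed by one nonlinear solve for $u(0)$ and $\kappa-1$ solves with $A^0$ or $(A^0)^T$.*

*Proof.* Proposition 3.2 gives ideals $K^u\subset K^p$. We have $K^u\ne R$ because $W\ne0$. The basis (4) gives a chain of ideals $R=I_0\supset I_1\supset\dots\supset K^u$ with one-dimensional quotients. Here $I_1$ is the maximal ideal, and $I_1I_{j-1}\subset I_j$.

The value $u(0)$ gives $u$ modulo $I_1$. Suppose that $\tilde u\equiv u$ modulo $I_{j-1}$, with $j\ge2$, and write $u\equiv\tilde u+e_j\zeta_j$ modulo $I_j$. Taylor's formula gives

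$$\Phi(\tilde u,\mu)+e_jA^0\zeta_j\equiv0\pmod{I_j}.$$

So one solve determines $\zeta_j$, and we eventually reach $\tilde u\equiv u$ modulo $K^u$.

As in (6), $\dim R/K^p$ transposed solves give $\tilde p$ such that $\mathcal L=\tilde J-\tilde p^T\Phi$ satisfies $\partial_u\mathcal L(\tilde u,\mu)\equiv0$ modulo $K^p$. Then

$$J-\mathcal L(\tilde u,\mu)=\mathcal L(u,\mu)-\mathcal L(\tilde u,\mu)\in K^uK^p+(K^u)^2=K^uK^p,$$

which $W$ annihilates. ∎

Linear problems are a subclass, so Theorem 2.1(ii) shows that this count cannot be improved in general.

### 6.4 Compliant problems

Special subclasses can be cheaper. The main example is the compliant case, where the $A_q$ are symmetric, $S=0$ and $l=f$, so that $p=u$.

Let $\Lambda$ be a nonempty, finite, downward closed set of multi-indices. Let $\kappa^c(\Lambda)$ be the least size of a set that meets $\{\beta,\beta'\}$ whenever $\beta+\beta'\in\Lambda$, including the case $\beta=\beta'$.

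**Proposition 6.5.** *For compliant problems of the form (14), the derivatives $\partial^\alpha J(0)$, $\alpha\in\Lambda$, can be computed with $\kappa^c(\Lambda)$ solves. Theorem 2.1(ii) holds on this class with $\kappa^c(\Lambda)$ in place of $\kappa$. Computing $\kappa^c(\Lambda)$ is NP-hard, already for derivatives of order at most two.*

*Proof.* Take a minimizing set, and let $K$ be the ideal generated by the monomials outside it. Then $\dim R/K\le\kappa^c(\Lambda)$. Since $\Lambda$ is downward closed, $(K,K)$ is orthogonal. Sect. 4 applies to this pair, and the adjoint snapshots coincide with the state snapshots.

For the lower bound, the proof of Lemma 5.1 gives a compliant model of dimension $\dim R$ for which $z\mapsto z^T\hat u$ is an isomorphism onto $R$. Suppose that (9) vanishes on a subspace, which we identify with $Z\subset R$. By polarization, $w(xx')=0$ for all $x,x'\in Z$ and $w\in W$.

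Fix a graded monomial order. The lowest exponents of the nonzero elements of $Z$ form a set of size $\dim Z$. No sum of two of them lies in $\Lambda$. The remaining exponents therefore meet every required pair, so $\operatorname{codim}Z\ge\kappa^c(\Lambda)$. This proves Lemma 5.2 for the compliant model, and the rest of Sect. 5 is unchanged.

Finally, given a graph on $\{1,\dots,d\}$, request the value, the gradient, and the Hessian entries on its edges. Then $\kappa^c$ equals one plus the vertex cover number, whose computation is NP-hard [11]. ∎

For all derivatives up to order $k$, the set must contain every $\beta$ with $2|\beta|\le k$, and these suffice. The count is $\binom{d+\lfloor k/2\rfloor}d$, which is that of Wigner's rule in its variational form.

## 7 Conclusions

In the black-box model, the number of solves needed for any finite linear request on the derivatives of the cost is given by (2). A Galerkin RB method with separate state and adjoint spaces attains it. In the worst case and in large dimension, randomization, solves at other parameters and $\gamma N$ free products together do not save one solve.

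The result has three limitations. The tolerance in the lower bound is independent of $N$ but depends on the request, so coarse randomized estimates may be cheaper. The hard operators are dense and are not claimed to discretize a particular PDE. Finally, we have not determined the exact cost of nonlinear functions of the derivatives, such as the Newton direction.
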